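# Speed planning without knowing the road ahead: a sharp bound on the loss in travel time and energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ardizzoni, Consolini, Laurini and Locatelli showed that, on a known road and under mild conditions, a convex relaxation finds the speed profile minimizing a weighted sum of travel time and energy. We determine how much of this optimality survives when the planner knows only the road already travelled. We use the continuous version of their model, with drag, grip and power constraints. We assume that the tyres can hold any allowed speed on every slope and that speed limits can be met by braking.

For a vehicle without regenerative braking, we construct a planner whose cost is at most $R^*=1.3571\ldots$ times the optimum, for every positive weight. For every such vehicle, no smaller constant holds for all weights, even for randomized planners. We also treat regenerative efficiency $\eta\in(0,1)$, with positive drag and a net-climb condition on the road. There the best constant lies between $1/(1-\eta^{1/(1-\eta)})$ and $2$, so it exceeds $R^*$ when $\eta\ge0.55$.

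## 1 Introduction

An efficient speed profile anticipates the road. It coasts before a crest or a speed limit, and it gathers speed before a climb. The method of Ardizzoni, Consolini, Laurini and Locatelli [1] computes such profiles to global optimality, given the entire elevation and speed limit profiles. In this paper we find the exact worst-case price of removing this knowledge, for a vehicle that does not recover braking energy.

We consider the continuous version of the problem in [1], with forces divided by the mass $M$ and the objective divided by $\lambda M$:

$$\min_w\ J(w)=\int_0^L\big(\max\{\eta F_w,F_w\}+f(w)\big)\,ds \tag{1}$$

such that

$$0\le w\le u,\qquad w(0)=w_{\rm init}, \tag{2}$$

$$|F_w|\le G, \tag{3}$$

$$bF_w\le f(w). \tag{4}$$

The Lipschitz function $w(s)$ is the squared speed at position $s$. The traction or braking force is

$$F_w=w'+\gamma w+a.$$

Here $\gamma\ge0$ is the drag coefficient, and $a(s)=g(\sin\alpha(s)+c)$ accounts for the slope $\alpha$ and the rolling resistance $c\in[0,1)$. We write $z(s)=\int_0^sa$.

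The term $f(w)=\kappa/\sqrt w$ measures travel time, where $\kappa=1/(\lambda M)$ and $\lambda>0$ is the weight of energy. A fraction $\eta$ of the braking energy is recovered, with $\eta=0$ for a thermal engine. In (2), $u$ is the squared speed limit. Constraint (3), with $G=g\mu$, is the grip limit. The non-convex constraint (4), with $b=1/(\lambda P_{\max})$, is the power limit. The optimal value is denoted by $J^*$.

A *road* consists of $L$, $w_{\rm init}>0$, a measurable function $a$, and a positive Lipschitz function $u$. It is *admissible* if

$$-G\le a(s)\le G-\gamma\max u\quad\text{for all }s, \tag{A1}$$

$$w_{\rm init}\le u(0),\qquad F_u\ge-G. \tag{A2}$$

Condition (A1) says that the tyres can hold any allowed speed on any slope of the road. The engine need not be able to do so. For the Fiat 500 of [1] on dry asphalt, (A1) holds whenever $|\sin\alpha|\le0.6$. Condition (A2) says that reductions of the speed limit are gradual enough to be met by braking.

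A *causal planner* knows the vehicle and $\lambda$, and assigns a feasible profile to every admissible road. If two roads have the same $L$ and $w_{\rm init}$, and the same $a$ and $u$ on $[0,s]$, their profiles must agree on $[0,s]$. The planner is *$R$-competitive* if its cost is at most $RJ^*$ on every admissible road. For randomized planners we use the expected cost on each fixed road.

### 1.1 Literature review

#### 1.1.1 Planning on a known road

The relaxation of [1] is related to the one used for jerk constraints in [2]. A sequel [3] obtains exactness after bound tightening. Other exact relaxations for trains and road vehicles appear in [4, 5]. All these works take the whole road as input. Controllers with limited or no slope preview have been evaluated by simulation and experiment, for instance in [6, 7]. We are not aware of a published competitive ratio for Problem (1)–(4).

#### 1.1.2 Online optimization with movement costs

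Without drag and without (3)–(4), the problem in the variable $w+z$ is a one-dimensional online convex problem with movement costs [8]. The optimal ratio for that general class is $2$ [9, 10]. For randomized ski rental, a basic special case, it is $e/(e-1)\approx1.582$ [11]. These results allow instantaneous movement, so they do not cover (3)–(4). Their lower bounds use cost functions other than travel time.

The closest work in technique is Sellke's functional Steiner point [12], which averages the minimizers of linearly tilted offline problems. We borrow this construction and the differentiation of the tilted optimal value. The new steps are a non-uniform average that gives the sharp constant, and the proof that the result can be driven within the grip and power limits.

### 1.2 Statement of contribution

On admissible roads, we prove the following.

1. For $\eta=0$, every vehicle and every $\lambda>0$, there is an $R^*$-competitive causal planner. The constant $R^*=1.3571\ldots$ is defined in (8).
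2. For every vehicle with $\eta=0$ and every $R<R^*$, no causal planner is $R$-competitive once $\lambda$ is large. The counterexample has a constant speed limit and a single hill.
3. For $0<\eta<1$, there is a $2$-competitive planner on roads with $z(L)\ge w_{\rm init}+u(L)$. If $\gamma>0$, no ratio below $1/(1-\eta^{1/(1-\eta)})$ is possible on these roads for all $\lambda$.

#### 1.2.1 Paper organization

Section 2 builds causal planners from the convex relaxation. Section 3 proves the matching bounds for thermal engines. Section 4 treats regenerative braking, and Section 5 lists what remains open. Appendix A constructs the averaging weight.

## 2 Convex relaxation of Problem (1)–(4) and causal planners

A *relaxed profile* is a Lipschitz function $y$ satisfying (2)–(3). Its *relaxed cost* is $\int\Lambda(y,F_y)$, where

$$\Lambda(y,F)=\max\{\eta F,F\}+\max\{f(y),bF\}=\max\{\eta F+f(y),\ F+f(y),\ (1+b)F\}. \tag{5}$$

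This is the relaxation of [1] with its auxiliary variable eliminated. On feasible profiles the relaxed cost equals $J$.

Throughout this section the road is admissible. Then $\min\{w_{\rm init},\min_{[0,s]}u\}$ is a relaxed profile of finite cost.

Condition (A1) implies the limiting form of the critical speed condition of [1]. We first give a causal version of the exactness result proved there.

**Proposition 2.1.** *For every relaxed profile $y$ there is a feasible profile $w$ with $J(w)\le\int_0^L\Lambda(y,F_y)$. On each interval $[0,s]$, $w$ depends only on $y$ and $a$ on $[0,s]$.*

**Proof.** Let $\bar w$ be the critical squared speed, defined by $f(\bar w)=bG$. Put $\bar F(w)=G$ for $w\le\bar w$, and $\bar F(w)=f(w)/b$ otherwise. We drive at full throttle, treating $y$ as a speed limit:

$$w(s)=X(s)-\max_{t\le s}\big(X(t)-y(t)\big)^+,\qquad X(s)=w_{\rm init}+\int_0^s\big(\bar F(w)-\gamma w-a\big).$$

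Since $\bar F$ is Lipschitz, Picard iteration gives a unique solution, which is Lipschitz and causal. It satisfies $w\le y$ and $F_w\le\bar F(w)$, with $F_w=\bar F(w)$ almost everywhere on $\{w<y\}$.

On $\{w=y\}$ we have $F_w=F_y$ almost everywhere. It therefore suffices to consider one component of $\{w<y\}$, with endpoints $t_0<t_1$ and $w(t_0)=y(t_0)$.

Suppose that $w(t)<\bar w$ at a point of this component. Wherever $w<\bar w$ in the component, (A1) gives $w'=G-\gamma w-a\ge0$. Hence $w<\bar w$ on all of $[t_0,t]$, and there $F_w=G\ge F_y$. This implies $w(t)\ge y(t)$, a contradiction.

Thus $w\ge\bar w$ and $bF_w=f(w)$ on the component, so (2)–(4) hold there. The function $F_y-F_w=(y-w)'+\gamma(y-w)$ has nonnegative integral over the component. The cost of $w$ on it is therefore

$$(1+b)\int_{t_0}^{t_1}F_w\le(1+b)\int_{t_0}^{t_1}F_y\le\int_{t_0}^{t_1}\Lambda(y,F_y).\qquad\square$$

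Next, we solve the relaxation on the road already travelled, crediting the final kinetic energy at a price $q$:

$$V_s(q)=\min\Big\{\int_0^s\Lambda(y,F_y)-q\,y(s)\ :\ y\text{ is a relaxed profile on }[0,s]\Big\}.$$

The minimum exists because relaxed profiles have a common Lipschitz constant and $\Lambda$ is convex and lower semicontinuous.

Let $x_s(q)$ be the final value of a minimizer. The function $V_s$ is concave, with supergradient $-x_s(q)$ at $q$. Hence $x_s$ is nondecreasing, and

$$V_s(q_1)-V_s(q_2)=\int_{q_1}^{q_2}x_s(q)\,dq. \tag{6}$$

Where $V_s$ is differentiable, all minimizers have the same final value.

For a probability density $\omega$ on $[\eta,1+b]$, define

$$\hat w(s)=\int x_s(q)\,\omega(q)\,dq. \tag{7}$$

This depends only on the road up to $s$. The values $x_s(q)$ at different positions come from different optimal profiles, so it is not evident that a vehicle can follow them. The next proposition shows that the tyres allow it.

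**Proposition 2.2.** *The function $\hat w$ is a relaxed profile.*

**Proof.** Constraint (2) is clear. Fix $s$ and $\delta>0$ with $s+\delta\le L$, and let $\rho=e^{-\gamma\delta}$. Applying the force $\pm G$ on $[\tau,\tau+\delta]$ takes the squared speed $y$ to

$$\Phi^\pm_\tau(y)=\rho y+\int_\tau^{\tau+\delta}e^{-\gamma(\tau+\delta-t)}\big(\pm G-a(t)\big)\,dt.$$

We claim that, whenever $V_s$ is differentiable at $q$,

$$\Phi_s^-(x_s(q))\le x_{s+\delta}(q)\le\Phi_s^+(x_s(q)).$$

Since $\Phi_s^\pm$ are affine, averaging gives the same inequalities for $\hat w$. They imply that $\hat w$ is Lipschitz and satisfies (3).

Let $y_1,y_2$ be minimizers for $V_s(q),V_{s+\delta}(q)$, ending at $x_s(q),x_{s+\delta}(q)$. For $\tau\in[0,s]$, put

$$\tilde y(\tau)=y_2(\tau+\delta),\qquad F_1(\tau)=F_{y_1}(\tau),\qquad F_2(\tau)=F_{y_2}(\tau+\delta).$$

We treat the two possible violations together.

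- If the upper inequality fails, set $d=\tilde y-\Phi_\tau^+(y_1)$ and $(y_l,F_l,y_h,F_h)=(y_1,F_1,\tilde y,F_2)$.
- If the lower inequality fails, set $d=\Phi_\tau^-(y_1)-\tilde y$ and $(y_l,F_l,y_h,F_h)=(\tilde y,F_2,y_1,F_1)$.

In both cases $d(0)\le0<d(s)$. With $D=F_h-F_l$, the following facts hold.

(i) $d'+\gamma d\le D$. Indeed, the left side equals $\pm(F_2-\rho F_1)-(1-\rho)G$, and $|F_1|\le G$.

(ii) $y_h-y_l\ge d$. Indeed, (A1) gives $\Phi_\tau^-(y_1)\le y_1\le\Phi_\tau^+(y_1)$.

(iii) Where $d>0$, raising $y_l$ by $d$ respects the speed limit. In the first case, $\tilde y(\tau)\le\Phi_\tau^+(y_2(\tau))$ gives $y_1+d\le y_2\le u$. In the second, (A2) gives $\tilde y+d\le\Phi_\tau^-(u(\tau))\le u(\tau+\delta)$.

Let $\tau_1$ be the last point at which $d=d(s)/2$. By (i), $D>0$ on a subset of $[\tau_1,s]$ of positive measure. For a small $\varepsilon\in(0,1/2]$, solve on this interval

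$$p'+\gamma p=k,\qquad p(\tau_1)=0,$$

where

$$k=\max\big\{-\beta,\ \min\{\varepsilon D,D\}\big\},\qquad\beta=\frac{f(y_h-p)-f(y_h)}{b}.$$

Since $y_h\ge d(s)/2$, the function $\beta$ is uniformly Lipschitz in $p$ for $|p|\le d(s)/4$, and it vanishes at $p=0$. For small $\varepsilon$, the solution therefore exists and satisfies

$$0\le p\le2G\varepsilon s\le d(s)/4.$$

Also, $p'\ge\varepsilon D^+-\mathrm{const}\cdot p$, so $p(s)>0$.

On $[\tau_1,s]$, replace $y_l$ by $y_l+p$ and $y_h$ by $y_h-p$. The new forces are $F_l+k$ and $F_h-k$, with $k$ between $0$ and $D$. Hence (3) is preserved and, by convexity, the sum of the two energy terms does not increase. Constraint (2) is preserved by (ii) and (iii).

It remains to compare the terms $\max\{f,bF\}$. Write $f_l,f_h$ for the old values of $f$, and $\tilde f_l,\tilde f_h$ for the new ones. Since $y_l+p\le y_h-p$ and $f$ is convex and decreasing,

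$$\tilde f_h=f_h+b\beta,\qquad\tilde f_h\le\tilde f_l\le f_l-b\beta.$$

The new sum of the two maxima is the largest of four quantities. Three of them satisfy

$$\tilde f_l+\tilde f_h\le f_l+f_h,\qquad b(F_l+k)+b(F_h-k)=bF_l+bF_h,\qquad\tilde f_l+b(F_h-k)\le f_l+bF_h.$$

The fourth is $b(F_l+k)+\tilde f_h$. If $k=-\beta$, it equals $bF_l+f_h$. Otherwise $k\le D/2$, and it is at most the third. So this sum does not increase either.

The changes in the two terminal credits cancel. Therefore both modified profiles are again minimizers. But the final value of $y_1$ has changed, which contradicts differentiability of $V_s$ at $q$. $\square$

By Propositions 2.1 and 2.2, each density $\omega$ defines a causal planner of cost at most $\int\Lambda(\hat w,F_{\hat w})$. To estimate this cost, set

$$U_s(q)=V_s(q)-qz(s),\qquad\psi(q)=\min\{1,(1+b-q)/b\}.$$

**Proposition 2.3.** *Let $\pi$ be a finite positive measure on $[\eta,1+b]$. Then $s\mapsto\int U_s\,d\pi$ is nondecreasing and, for almost every $s$,*

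$$\frac{d}{ds}\int U_s\,d\pi\ \ge\ \int\big[\psi(q)f(x_s(q))+q\gamma x_s(q)\big]\,\pi(dq),$$

*with the convention $0\cdot\infty=0$.*

**Proof.** Convex combinations of the three terms on the right of (5) give $\Lambda(y,F)\ge qF+\psi(q)f(y)$. Restricting a minimizer $y$ for $V_s(q)$ to $[0,s-\delta]$, we obtain

$$U_s(q)-U_{s-\delta}(q)\ge\int_{s-\delta}^s\big[\Lambda(y,F_y)-q(y'+a)\big]\ge\int_{s-\delta}^s\big[\psi(q)f(y)+q\gamma y\big]\ge0.$$

On this interval $|y-x_s(q)|\le k_0\delta$, where $k_0$ is the common Lipschitz constant. The last integral is thus at least

$$\delta\big[\psi(q)f(x_s(q)+k_0\delta)+q\gamma(x_s(q)-k_0\delta)\big].$$

Integrate against $\pi$, divide by $\delta$, and apply monotone convergence as $\delta\downarrow0$. $\square$

## 3 Main results

In this section $\eta=0$, and we answer the following question.

**Question 3.1.** *What is the smallest ratio that a causal planner can guarantee for every weight $\lambda$?*

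For $\varphi\in(0,\pi/2)$, let

$$I=\varphi-\sin\varphi\cos\varphi=\int_0^\varphi2\sin^2v\,dv,\qquad K=2(\tan\varphi-\varphi)=\int_0^\varphi2\tan^2v\,dv.$$

The function $K-I-IK^{2/3}$ changes sign on $[1.05,1.053]$. Fix a root $\varphi$ in this interval and define $R^*$, so that

$$K-I=IK^{2/3},\qquad R^*=\frac{K\sin^2\varphi}{K-I}. \tag{8}$$

Numerically, $\varphi\approx1.05159$ and $R^*\approx1.35718$. We write $A^*=1/R^*\approx0.73682$.

**Theorem 3.2.** *Fix any vehicle with $\eta=0$, and consider admissible roads.*

*(a) For every $\lambda>0$ there is a deterministic $R^*$-competitive causal planner.*

*(b) For every $R<R^*$ and all sufficiently large $\lambda$, no deterministic or randomized causal planner is $R$-competitive, even on roads with a constant speed limit.*

### 3.1 A planner with ratio $R^*$

The following proposition, proved in Appendix A, supplies the weight.

**Proposition 3.3.** *Let $b>0$ and $\theta=1/(1+b)$. There are $r\in(0,1+b)$ and a nonincreasing absolutely continuous function $S$ on $[0,1+b]$, with $S=\theta$ on $[0,r]$ and $S(1+b)=0$, for which the numbers*

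$$A=\int_0^{1+b}S,\qquad C=(1-\theta)^{2/3}(\theta r)^{1/3}+\int_r^{1+b}(\psi|S'|)^{2/3}S^{1/3}$$

*satisfy $C\ge A\ge A^*$.*

**Proof of Theorem 3.2(a).** Take $\omega=S/A$ in (7), and let $\pi(dq)=|S'(q)|\,dq$. This measure has mass $\theta$ and first moment $A$. By (6) and Fubini's theorem,

$$A\big(\hat w(s)+z(s)\big)=\theta V_s(0)-\int U_s\,d\pi.$$

Work at almost every $s$, and write $x=x_s$, $F=F_{\hat w}(s)$ and $D=\frac d{ds}V_s(0)$. Since $x$ is nondecreasing, $qx(q)\ge\int_0^qx$, and hence $\int qx\,d\pi\ge A\hat w$. Differentiate the identity above and apply Proposition 2.3 to $\pi$ and to the point mass at $0$. This gives

$$AF\le\theta D-\int\psi f(x)\,d\pi,\qquad f(\hat w)\le f(x(0))\le D. \tag{9}$$

Now set

$$B=(1-\theta)f(x(0))+\int_r^{1+b}\psi f(x)|S'|.$$

Monotonicity of $x$ also gives $A\hat w\ge\theta r\,x(0)+\int_r^{1+b}Sx$. Since $f(x)^{2/3}x^{1/3}=\kappa^{2/3}$, Hölder's inequality yields

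$$B^{2/3}(A\hat w)^{1/3}\ge\kappa^{2/3}C\ge\kappa^{2/3}A.$$

Thus $B\ge Af(\hat w)$. Combining this with (9),

$$A\big(F+f(\hat w)\big)\le\theta D+(1-\theta)f(x(0))\le D.$$

Moreover, (9) gives $A(1+b)F\le D$ and, because $A\le1$, also $Af(\hat w)\le D$. These bound the three terms in (5), so

$$\Lambda(\hat w,F)\le D/A\le R^*D.$$

Finally, $V_s(0)$ is nondecreasing and starts at zero, so $\int_0^LD\le V_L(0)\le J^*$. Proposition 2.1 completes the proof. $\square$

### 3.2 Counterexample to any smaller ratio

The example is a hill whose height grows like $s^{2/3}$ and whose crest is at an unknown position. Fix $a_0=\min\{G/4,\ g(1-c)\}$. Every value of $a$ in $[-a_0,a_0]$ corresponds to an actual slope.

**Proof of Theorem 3.2(b).** Measure both position and squared speed in units of $\kappa^2$. This preserves $a$, $G$, $b$ and all cost ratios. It turns $f$ into $w^{-1/2}$ and the drag coefficient into $\gamma\kappa^2$.

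Let $N$ be large, and take $\lambda$ so large that $\gamma\kappa^2\le N^{-2}$ and $b\le1/N$. The constants in $O(\cdot)$ below depend only on $a_0$. Set

$$w_{\rm init}=1,\qquad L=N,\qquad u\equiv N,\qquad\zeta=(3K/4)^{2/3},\qquad Z(s)=\min\{a_0s,\ \zeta s^{2/3}\}.$$

For $t\in[N^{3/4},N]$, let the road $\mathcal R_t$ have $z=Z$ on $[0,t]$ and $a=-a_0$ afterwards. For large $N$, these roads are admissible and $Z(t)=\zeta t^{2/3}$.

*The optimal cost.* Put $E=\zeta t^{2/3}/\sin^2\varphi$, and consider

$$y(s)=\begin{cases}1+\min\{2a_0s,E\}-Z(s),&s\le t,\\ \min\{N,\ y(t)+a_0(s-t)\},&s>t.\end{cases}$$

For large $N$ this is a relaxed profile, with $\int F_y^+\le E+1$. Its travel time is $O(\sqrt N)$ during the initial acceleration and during the descent. In between, $y\ge E-\zeta s^{2/3}$. The substitution $\zeta s^{2/3}=E\sin^2v$ gives

$$\int_0^t(E-\zeta s^{2/3})^{-1/2}\,ds=\tfrac32E\zeta^{-3/2}I=\frac{2EI}{K}.$$

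Since $\Lambda\le(1+b)F^++f$, Proposition 2.1 yields

$$J^*(\mathcal R_t)\le c_1t^{2/3}+O(\sqrt N),\qquad c_1=\frac{\zeta(K+2I)}{K\sin^2\varphi}. \tag{10}$$

*The cost of a causal planner.* Let $w$ be its profile on $\mathcal R_N$. On $\mathcal R_t$ it follows $w$ up to $t$, so its cost $J_t$ satisfies

$$J_t\ge w(t)+\zeta t^{2/3}-1+\int_0^tw^{-1/2}.$$

Let $\nu$ be the measure with density $t^{-5/3}$ on $[N^{3/4},N]$ and an atom of mass $\frac32N^{-2/3}$ at $N$. Then $\nu([s,N])=\frac32s^{-2/3}$ on this interval, and the total mass is $\frac32N^{-1/2}$. Therefore

$$\int J_t\,d\nu\ge\int_{N^{3/4}}^N\Big(\frac\zeta s+w\,s^{-5/3}+\tfrac32s^{-2/3}w^{-1/2}\Big)ds-O(1).$$

By the arithmetic–geometric mean inequality, the last two terms of the integrand sum to at least $3(3/4)^{2/3}/s$. Using (8), we get

$$\int J_t\,d\nu\ge\frac{c_2}4\ln N-O(1),\qquad c_2=\zeta(1+3K^{-2/3})=\frac{\zeta(K+2I)}{K-I}.$$

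This holds for every realization of a randomized planner, and hence in expectation. On the other hand, (10) gives

$$\int J^*(\mathcal R_t)\,d\nu\le\frac{c_1}4\ln N+O(1).$$

Since $c_2/c_1=R^*$, every ratio $R<R^*$ fails for large $N$. $\square$

**Remark 3.4.** Condition (A1) cannot simply be dropped. Suppose that a value $a_1>G$ is allowed, as in the counterexample of [1]. Fix a constant speed limit and a stretch with $a=0$. Follow it by a ramp with $a=a_1$, of a length $\ell$ small enough that the road is feasible for all small $w_{\rm init}$.

Every feasible profile enters the ramp with $w\ge(a_1-G)\ell$. A causal planner must therefore spend at least $(a_1-G)\ell-w_{\rm init}$ even when the ramp is replaced by $a=0$. On that road $J^*\le L(\gamma w_{\rm init}+\kappa/\sqrt{w_{\rm init}})$. Taking $w_{\rm init}$ small and then $\lambda$ large makes the ratio unbounded.

## 4 Vehicles with regenerative braking

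For $\eta>0$, the optimal cost can be negative on a descending road. We therefore consider admissible roads with

$$z(L)\ge w_{\rm init}+u(L). \tag{11}$$

Since $z$ includes rolling resistance, a round trip satisfies (11) whenever $gcL\ge w_{\rm init}+u(L)$.

**Theorem 4.1.** *Fix a vehicle with $0<\eta<1$, and consider admissible roads satisfying (11).*

*(a) For every $\lambda>0$ there is a $2$-competitive causal planner.*

*(b) If $\gamma>0$ and $R<1/(1-\eta^{1/(1-\eta)})$, then for all sufficiently large $\lambda$ no deterministic or randomized causal planner is $R$-competitive.*

**Proof.** (a) Take $\omega$ uniform on $[\eta,1+b]$, as in [12]. Put $\Delta=1+b-\eta$, $t=(1-\eta)/\Delta$ and $F=F_{\hat w}$.

Let $D_0$ and $D_2$ be the derivatives in $s$ of $U_s(\eta)$ and $U_s(1+b)$. Let $D_1$ be the derivative of the average of $U_s$ over $[\eta,1]$. By Proposition 2.3 and monotonicity of $x_s$,

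$$f(x_s(q))\le D_0,\qquad(1+b)\gamma x_s(q)\le D_2\qquad\text{for }q\in[\eta,1+b].$$

Also, the average of $f(x_s)+\eta\gamma x_s$ over $[\eta,1]$ is at most $D_1$.

By (6), $\Delta(\hat w'+a)=D_0-D_2$. This identity and Jensen's inequality give

$$\begin{aligned}\eta\gamma\hat w+\Delta F&\le D_0,\\ f(\hat w)&\le tD_1+(1-t)D_0,\\ \eta\gamma\hat w+f(\hat w)&\le tD_1+(1-t)(D_0+D_2).\end{aligned}$$

Together with $\eta\gamma\hat w\le D_2$, they imply

$$\Lambda(\hat w,F)-\eta(\hat w'+a)=\eta\gamma\hat w+\max\{f(\hat w),\ t\Delta F+f(\hat w),\ \Delta F\}\le D_0+tD_1+(1-t)D_2.$$

For $q\ge\eta$ we have $U_L(q)-U_0(q)\le J^*-\eta(z(L)-w_{\rm init})$. The relaxed cost of $\hat w$ is therefore at most

$$2J^*+\eta\big(\hat w(L)+w_{\rm init}-z(L)\big)\le2J^*,$$

and Proposition 2.1 applies.

(b) The example is a valley of unknown length, which poses a discounted ski rental problem [11]. The vehicle can recover part of its kinetic energy now, or lose energy to drag while keeping its speed for the next climb.

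Fix a large $T$ and then a small $W$. Constants in $O(\cdot)$ may depend on $T$ and on the vehicle. For $t\in[0,T]$, the road $\mathcal R_t$ has four parts:

1. a descent with $a=-a_0$ down to $z=-W$;
2. a valley with $a=0$, of length $t/\gamma$;
3. a climb with $a=a_0$ up to $z=2W^2$;
4. a final stretch with $a=0$, ending at $L=T/\gamma+1$.

Set $w_{\rm init}=W^2$ and $u=W^2+\max\{0,-z\}$. For small $W$, these roads are admissible and satisfy (11). The energy of any profile $y$ equals

$$y(L)-w_{\rm init}+z(L)+\int\gamma y+(1-\eta)\int F_y^-, \tag{12}$$

where $F^-=\max\{-F,0\}$.

Consider two profiles. The first is constant, $y\equiv W^2$. The second coasts, using traction only to avoid falling below $W^2$. Both are feasible for small $W$. By (12), their energies are at most $(1-\eta)W+O(W^2)$ and $(1-e^{-t})W+O(W^2)$, respectively. Their time costs are at most $\kappa L/W$, which is below $W^2$ for large $\lambda$. Hence

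$$J^*(\mathcal R_t)\le W\big(m(t)+O(W)\big),\qquad m(t)=\min\{1-e^{-t},\ 1-\eta\}.$$

Run a causal planner on $\mathcal R_T$. Let $WX(t)$ and $WB(t)$ be its expected drag loss and braking work, from the start to distance $t/\gamma$ into the valley. The energy balance gives $X'\ge1-X-B$. By causality and (12), its expected cost on $\mathcal R_t$ is at least $Wh(t)$, where $h=X+(1-\eta)B$.

With $\xi=\eta/(1-\eta)$, the balance reads $X'\ge1+\xi X-h/(1-\eta)$. Integrating, and using $0\le X\le h$, we obtain

$$e^{-\xi T}h(T)\ge\int_0^Te^{-\xi t}\Big(1-\frac{h(t)}{1-\eta}\Big)dt.$$

An $R$-competitive planner has $h\le R(m+O(W))$. Substitute this bound on both sides, and let $W\to0$ and then $T\to\infty$. The left side tends to $0$, and the right side tends to

$$\frac{1-R\,(1-\eta^{1/(1-\eta)})}{\xi}>0.$$

So suitable fixed values of $T$ and $W$ give a contradiction. $\square$

The lower bound in (b) exceeds $R^*$ for $\eta\ge0.55$ and tends to $e/(e-1)$ as $\eta\to1$. For the electric Fiat 500e of [1], with $\eta=0.7$, it is about $1.438$. In the worst case over roads and weights, lack of preview thus costs that car a strictly larger factor than it costs any thermal vehicle.

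## 5 Conclusions and future developments

On admissible roads, the global optimality obtained in [1] degrades by a factor of at most $R^*=1.3571\ldots$ when a thermal vehicle cannot see the road ahead. This constant is optimal over all weights, and it does not depend on mass, drag, grip or power.

The constant is a supremum. Our examples approach it logarithmically, in a regime where drag and the power limit are negligible, so the best ratio at a fixed weight may be smaller. Determining that ratio remains open, as does closing the gap in Theorem 4.1. The planners are defined through exact solutions of continuous convex problems, and we have not analysed their discretization or running time.

## A Derivation of the weight

We prove Proposition 3.3. The only numerical information needed about $A^*$ is $0.73<A^*<0.7375$.

**Case $b\le3/10$.** For a nonincreasing absolutely continuous $\sigma$ on $[0,1]$, with $\sigma(0)=1$ and $\sigma(1)=0$, define

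$$A_0(\sigma)=\int_0^1\sigma,\qquad C_0(\sigma)=\int_0^1|\sigma'|^{2/3}\sigma^{1/3}.$$

The first functional is linear and the second is concave. Define $\sigma_1$ by

$$\sigma_1\Big(1-\frac{2(\tan v-v)}K\Big)=\frac{\sin^2v}{\sin^2\varphi},\qquad0\le v\le\varphi.$$

Substitution and (8) give

$$A_0(\sigma_1)=\frac{K-I}{K\sin^2\varphi}=A^*,\qquad C_0(\sigma_1)=\frac{I}{K^{1/3}\sin^2\varphi}=A^*.$$

For $\sigma_2(x)=(1-x)^{2/3}$, we have $A_0(\sigma_2)=3/5$ and $C_0(\sigma_2)=(2/3)^{2/3}>A^*$. Hence every convex combination $\sigma$ of $\sigma_1$ and $\sigma_2$ has $C_0(\sigma)\ge A^*$.

Set

$$r=2b,\qquad\ell=\int_r^{1+b}\psi^2=1-\frac{5b}3,\qquad X(q)=\frac1\ell\int_r^q\psi^2,$$

and let $S=\theta\,\sigma\circ X$ on $[r,1+b]$. Since $\psi^2=\ell X'$ and $1-\theta=\theta b$,

$$C=\theta\big(2^{1/3}b+\ell^{1/3}C_0(\sigma)\big)\ge A^*.$$

The inequality holds because $2^{1/3}b+(\ell^{1/3}-1-b)A^*$ is concave in $b$, vanishes at $0$, and exceeds $0.004$ at $3/10$.

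Similarly,

$$A=\theta\Big(2b+\ell A_0(\sigma)+\int_1^{1+b}(1-\psi^2)\,\sigma(X)\Big).$$

For $\sigma=\sigma_1$, this is at least $\theta(2b+\ell A^*)\ge A^*$, because $A^*\le3/4$.

On $[1,1+b]$ we have $1-X=b\psi^3/(3\ell)\le\psi^3$, so $\sigma_2(X)\le\psi^2$. For $\sigma=\sigma_2$ the last integral is thus at most $2b/15$, and

$$A\le\frac{3/5+17b/15}{1+b}<0.724<A^*.$$

Some convex combination therefore has $A=A^*\le C$.

**Case $b>3/10$.** Put $m=0.525$ and $r=(1-m)(1+b)$. Let $S$ decrease linearly from $\theta$ to $0$ on $[r,1+b]$. Then $A=1-m/2=0.7375>A^*$.

With $n=1-\theta\in(0.23,1)$, direct integration gives

$$C=(1-m)^{1/3}n^{2/3}+(1-n)^{2/3}H(n),\qquad H(n)=\begin{cases}\dfrac{3m^{4/3}-n^{4/3}}{4m},&n\le m,\\[2ex]\dfrac{m}{2n^{2/3}},&n\ge m.\end{cases}$$

For $n\ge m$, the inequality $n^2(1-n)\le4/27$ gives

$$C\ge0.78\,n^{2/3}+0.496\,(1-n).$$

The right side is concave and exceeds $0.74$ at both $n=m$ and $n=1$.

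For $n\le m$, write $n=0.23+0.295\,t$ with $t\in[0,1]$. The functions $n^{2/3}$, $(1-n)^{2/3}$ and $H$ are concave on this range. Bounding each below by its chord,

$$\begin{aligned}C&\ge0.2928+0.2148\,t+(0.84-0.2314\,t)(0.5379-0.1346\,t)\\&\ge0.7446-0.0228\,t+0.0311\,t^2>0.74.\end{aligned}$$

In both ranges $C>A$, which completes the proof. $\square$
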